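\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title[The time exponent in observability estimates]{The time exponent in final state observability estimates for the Ornstein--Uhlenbeck semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
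We study how final state observability depends on the exponent $r$ of the $L_r$-norm in which the observation is measured over time. For the Ornstein--Uhlenbeck semigroup on $C_b(\R^d)$, Kruse and Seifert proved observability from thick sets for all $r\in[1,\infty]$ at once. For $d\geq2$ and every interval $J\subseteq(1,\infty]$ containing $\infty$, we construct an open set from which observability holds in every time if $r\in J$ and in no time if $r\notin J$. The Gau{\ss}--Weierstra{\ss} semigroup admits no such set, and for $d=1$ no two finite exponents can be separated in this way. A finite exponent can be lowered to $1$ if the observability constant has a non-increasing bound $K$ with $\int_0^1\log\log K(T)\drm T<\infty$. Our sets show that this condition is sharp among bounds with $T\log K(T)\to\infty$ as $T\to0$. By duality, for $d\geq2$ we obtain a Fokker--Planck equation on $L_1(\R^d)$ which is null-controllable in every time by controls that are square integrable in time, and in no time by bounded or continuous ones.
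\end{abstract}
\maketitle

\section{Introduction}

Let $(S_t)_{t\geq0}$ be a semigroup of bounded operators on a Banach space $X$, and let $C$ be a bounded operator from $X$ to a Banach space $Y$. For $T>0$ and $r\in[1,\infty]$, a \emph{final state observability estimate} in time $T$ with \emph{time exponent} $r$ is an inequality
\begin{equation}\label{eq:obs}
\norm{S_Tx}_X\leq C_{\mathrm{obs}}\,\bigl\lVert\norm{CS_{(\cdot)}x}_Y\bigr\rVert_{L_r(0,T)}\qquad(x\in X).
\tag{OBS}
\end{equation}
It becomes stronger as $r$ decreases. By duality \cite{Douglas,Carja}, $r=2$ corresponds to square integrable controls and $r=1$ to bounded controls.

In the usual results the value of $r$ plays no role. An uncertainty principle and a dissipation estimate give \eqref{eq:obs} for all $r$ simultaneously \cite{GST,BGST}. Kruse and Seifert \cite{KS} extended this to bi-continuous semigroups and applied it to the Gau{\ss}--Weierstra{\ss} and Ornstein--Uhlenbeck semigroups on $C_b(\R^d)$, where $C$ is the restriction to a thick set. They also established a duality for continuous controls. For other estimates with $r=1$ see \cite{PW,WZ17}, and for the heat equation observed in the supremum norm on null sets see \cite{GLMO,HWW}. Less is known about Ornstein--Uhlenbeck equations on sets which are not thick. These problems are equivalent to heat equations with moving observation sets, for which thickness on time average is necessary in $L_2(\R^d)$ \cite{BEP}; see also \cite{BGaST}. That condition characterises a weak estimate with a remainder term \cite{AM}, but for general moving sets it does not imply observability \cite{WZ26}. We know of no earlier parabolic equation with interior observation for which one finite time exponent is admissible and another is not.

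In this paper we determine how far the independence of $r$ in \cite{KS} extends beyond thick sets. Our main result, Theorem~\ref{thm:main}, concerns the Ornstein--Uhlenbeck semigroup on $C_b(\R^d)$ with $d\geq2$. For every interval $J\subseteq(1,\infty]$ containing $\infty$ it provides an open set from which \eqref{eq:obs} holds for all $T>0$ if $r\in J$, and for no $T>0$ if $r\notin J$. Thus every non-empty set of exponents allowed by H\"older's inequality occurs, the case $[1,\infty]$ being that of \cite{KS}.

The example is optimal in three respects. First, the drift is needed: for the Gau{\ss}--Weierstra{\ss} semigroup any exponent can be lowered to $1$ after an arbitrarily small increase of time. Second, two dimensions are needed to separate finite exponents: for $d=1$ a finite exponent in time $T$ gives the exponent $1$ in every time greater than $2T$. Third, suppose that \eqref{eq:obs} holds for some finite $r$ and all $T\leq1$ with $C_{\mathrm{obs}}\leq K(T)$, where $K\geq\e$ is non-increasing. If $\log\log K$ is integrable, then $r$ can be lowered to $1$. If it is not, and $T\log K(T)\to\infty$ as $T\to0$, then our sets can be chosen with $C_{\mathrm{obs}}=O(K(T))$. Finally, the controllability by continuous controls studied in \cite{KS} turns out to be strictly stronger than controllability by square integrable controls, even for Hilbert spaces and even if the time may be enlarged.

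Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:positive} treats the cases in which the exponent can be lowered, and Section~\ref{sec:example} contains the construction. The consequences for null-controllability are drawn in Section~\ref{sec:control}.

\section{Observability Constants}\label{sec:prelim}

We always assume that $\sup_{t\leq1}\norm{S_t}<\infty$ and that $t\mapsto\norm{CS_tx}_Y$ is measurable for all $x\in X$. We write $c_r(T)\in[0,\infty]$ for the least constant in \eqref{eq:obs}. H\"older's inequality gives
\begin{equation}\label{eq:holder}
c_r(T)\leq\max\{1,T\}\,c_s(T)\qquad(1\leq s\leq r\leq\infty).
\end{equation}
The letter $A$ denotes positive constants which may change from line to line, and $\abs{E}$ is the Lebesgue measure of a set $E$.

The \emph{Gau{\ss}--Weierstra{\ss} semigroup} $(G_\tau)_{\tau\geq0}$ on $C_b(\R^d)$ acts by convolution with $(4\pi\tau)^{-d/2}\e^{-\abs{\cdot}^2/(4\tau)}$. It satisfies $\norm{\partial^\alpha G_\tau f}_\infty\leq A\tau^{-\abs{\alpha}/2}\norm{f}_\infty$ for every multi-index $\alpha$. The \emph{Ornstein--Uhlenbeck semigroup} is given by
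\[
(S_tf)(x)\coloneqq(G_{\tau(t)}f)(\e^{-t}x),\qquad\tau(t)\coloneqq\tfrac14(1-\e^{-2t}),
\]
and $u(t)=S_tf$ solves $\partial_tu=\frac12\Delta u-x\cdot\nabla u$. For a function $u$ of $(t,x)$ we set
\[
\tilde u(t,y)\coloneqq u(t,\e^ty).
\]
By a \emph{solution} on $[\theta,\theta+T]\subseteq\R$ we mean $u(t)=S_{t-\theta}f$ with a real-valued $f\in C_b(\R^d)$. By scaling, $\tilde u(t'')=G_{\tau(t'')-\tau(t')}\tilde u(t')$ for $t'\leq t''$ in this interval.

For either semigroup and $\Omega\subseteq\R^d$, let $C$ be the restriction to $\Omega$ and denote the constant by $c_r(\Omega,T)$. The observation of an orbit $u$ is
\[
m(t)\coloneqq\sup_{x\in\Omega}\abs{u(t,x)},
\]
with $\sup\emptyset\coloneqq0$; it is lower semi-continuous. Both semigroups are contractive, so $c_r(\Omega,T)$ is non-increasing in $T$ as well as in $\Omega$. Multiplying by a unimodular number and taking real parts, we see that it suffices to consider real-valued functions.

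A measurable set is \emph{thick} with parameters $\ell,\rho>0$ if it meets every axis-parallel cube of side length $\ell$ in measure at least $\rho\ell^d$.

\begin{proposition}[{\cite[Subsection 4.3 and Remark 3.2]{KS}}]\label{prop:thick}
For $d\in\N$ and $\ell,\rho>0$ there is $\Gamma>0$ such that, for every $\Omega\subseteq\R^d$ which is thick with these parameters, the Ornstein--Uhlenbeck semigroup satisfies $c_1(\Omega,T)\leq\e^{\Gamma/T}$ for all $T\in(0,1]$.
\end{proposition}

The constant depends on $\Omega$ only through $\ell$ and $\rho$, because this is true of the constants in the Logvinenko--Sereda theorem \cite{Kov}.

For $d=1$, $\eta>0$, $k\in\R$ and $D\coloneqq1+4\eta\tau$, completing the square gives
\begin{equation}\label{eq:packet}
G_\tau\bigl(\e^{-\eta(\cdot)^2}\cos(k\,\cdot)\bigr)(y)=D^{-1/2}\e^{-(\eta y^2+k^2\tau)/D}\cos(ky/D).
\end{equation}
In particular, for $R\in\R$ the solution $g_R(t)\coloneqq S_t\e^{-(\cdot-R)^2}$ satisfies
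\begin{equation}\label{eq:bump}
0<g_R(t,x)\leq\e^{-(\e^{-t}x-R)^2/2},\qquad\norm{g_R(t)}_\infty\geq2^{-1/2}.
\end{equation}

For a non-increasing $K\colon(0,1]\to[\e,\infty)$ we put
\[
H(a)\coloneqq\abs{\{T\in(0,1]\mid\log K(T)\geq a\}}\qquad(a\geq1).
\]
Then $H$ is non-increasing and $\int_0^1\log\log K(T)\drm T=\int_0^\infty H(\e^y)\drm y$. Hence, for all $a\geq1$ and $\lambda>1$,
\begin{equation}\label{eq:series}
\int_0^1\log\log K(T)\drm T<\infty\quad\Longleftrightarrow\quad\sum_{n=1}^\infty H(a\lambda^n)<\infty.
\end{equation}

\section{Lowering the Time Exponent}\label{sec:positive}

We begin with a criterion for general semigroups. Its proof is the iteration from Domar's proof of Levinson's $\log\log$ theorem \cite{Domar}. For costs of the form $\e^{A/T}$ such iterations are standard in control theory; see \cite{Miller,PW,WZ17}.

\begin{theorem}\label{thm:loglog}
Let $1<r<\infty$, and let $K\colon(0,1]\to[\e,\infty)$ be non-increasing with $\int_0^1\log\log K(T)\drm T<\infty$. If $c_r(T)\leq K(T)$ for all $T\in(0,1]$, then $c_1(T)<\infty$ for all $T>0$.
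\end{theorem}

\begin{proof}
We may assume $T\leq1$. Let $\gamma\coloneqq1-1/r$, $1<\lambda<1/\gamma$ and $h_n\coloneqq H(\lambda^n)+2^{-n}$. By \eqref{eq:series} there is $n_0$ with $\sum_{n\geq n_0}h_n\leq T$, and $\log K(h_n)\leq\lambda^n$ for $n\geq n_0$. Set $t_{n_0}\coloneqq T$ and $t_{n+1}\coloneqq t_n-h_n$. If $\int_0^T\norm{CS_tx}_Y\drm t\leq1$, then
\[
\norm{S_{t_n}x}_X\leq K(h_n)\Bigl(\int_{t_{n+1}}^{t_n}\norm{CS_tx}_Y^r\drm t\Bigr)^{1/r}\leq A\e^{\lambda^n}\norm{S_{t_{n+1}}x}_X^\gamma
\]
with $A\geq1$ independent of $n$ and $x$. The bounded sequence $y_n\coloneqq\log^+\norm{S_{t_n}x}_X$ therefore satisfies $y_n\leq\lambda^n+\log A+\gamma y_{n+1}$. Hence $y_{n_0}\leq\sum_{n\geq n_0}\gamma^{n-n_0}(\lambda^n+\log A)$, which is finite and independent of $x$.
\end{proof}

For our two semigroups, regularity in time can partly replace the bound on the cost.

\begin{lemma}\label{lem:weight}
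Let $(P_t)_{t\geq0}$ be the Gau{\ss}--Weierstra{\ss} semigroup and $\mu\coloneqq1$, or the Ornstein--Uhlenbeck semigroup and $\mu(x)\coloneqq1+\abs{x}$. Let $1<r\leq\infty$, $c_r(\Omega,T)<\infty$ and $T'>T$. Then there is $A$ such that
\[
\abs{P_{T'}f(x)}\leq A\mu(x)^{1-1/r}\int_0^{T'}m(t)\drm t\qquad(f\in C_b(\R^d),\ x\in\R^d).
\]
\end{lemma}

\begin{proof}
Assume that the integral is at most $1$. For $\varphi\in C_c^\infty(0,1)$ and $0<h\leq T'-T$ define $f_{\varphi,h}\coloneqq\int_0^1\varphi(s)P_{hs}f\drm s\in C_b(\R^d)$ pointwise. Its observation at time $t$ is at most $\int_0^1\abs{\varphi(s)}m(t+hs)\drm s$. By Young's inequality,
\begin{equation}\label{eq:mollified}
\norm{P_Tf_{\varphi,h}}_\infty\leq c_r(\Omega,T)\norm{\varphi}_{L_r}h^{1/r-1}.
\end{equation}
Fix $\varphi$ with $\int\varphi(s)\drm s=1$ and $\int s\varphi(s)\drm s=0$. Then $2\varphi(2\,\cdot)-\varphi=\psi''$ for some $\psi\in C_c^\infty(0,1)$, and
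\[
P_t(f_{\varphi,h/2}-f_{\varphi,h})=P_tf_{\psi'',h}=h^2\partial_t^2P_tf_{\psi,h}\qquad(t>0).
\]
At $t=T'-T$ we have $\abs{\partial_t^2P_tg(x)}\leq A\mu(x)^2\norm{g}_\infty$ for all $g\in C_b(\R^d)$. Applying \eqref{eq:mollified} to $\psi''$ and to $\psi$, we get
\[
\abs{P_{T'}(f_{\varphi,h/2}-f_{\varphi,h})(x)}\leq Ah^{1/r-1}\min\{1,h^2\mu(x)^2\}.
\]
The sum over $h=2^{-j}(T'-T)$, $j\geq0$, is at most $A\mu(x)^{1-1/r}$. Since $P_{T'}f_{\varphi,h}(x)\to P_{T'}f(x)$ as $h\to0$, the claim follows from \eqref{eq:mollified} for $h=T'-T$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\Omega\subseteq\R^d$ and $T>0$.
\begin{enumerate}
\item If the Gau{\ss}--Weierstra{\ss} semigroup satisfies $c_r(\Omega,T)<\infty$ for some $r\in[1,\infty]$, then $c_1(\Omega,T')<\infty$ for all $T'>T$.
\item If $d=1$ and the Ornstein--Uhlenbeck semigroup satisfies $c_r(\Omega,T)<\infty$ for some $r\in[1,\infty)$, then $c_1(\Omega,T')<\infty$ for all $T'>2T$.
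\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $r>1$. Part (a) is contained in Lemma~\ref{lem:weight}.

For (b) we first count points of $\Omega$. Let $R\geq1$, and let $z_1,\dots,z_n$ be a maximal family in $\Omega\cap[R,\e^TR]$ with mutual distances at least $1$. Put $z_0\coloneqq R$ and $z_{n+1}\coloneqq\e^TR$. For $t\in[0,T]$ we have $\dist(\e^tR,\Omega)\geq\min_i\abs{\e^tR-z_i}-1$. By \eqref{eq:bump}, the $r$-th power of the observation of $g_R$ is thus at most $A\sum_i\e^{-(\e^tR-z_i)^2/A}$. The integral of this over $[0,T]$ is at most $A(n+2)/R$. Observability now gives $n\geq R/A$ for large $R$.

Choose $T<T_1<T_2<T_3<T'-T$, and let $u(t)=S_tf$ with $\int_0^{T'}m(t)\drm t\leq1$. Lemma~\ref{lem:weight} at time $T_1$ and Gaussian smoothing give
\begin{equation}\label{eq:sublinear}
\abs{\tilde u(t,y)}+\abs{\partial_t\tilde u(t,y)}\leq A(1+\abs{y})^{1-1/r}\qquad(T_2\leq t\leq T',\ y\in\R).
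\end{equation}
It remains to bound $\tilde u(T',y)$ for large $\abs{y}$, and by reflection we may take $y>0$. Use the points $z_1,\dots,z_n$ for $R=\e^{T_3}y$. The times $t_i\coloneqq\log(z_i/y)$ lie in $[T_3,T_3+T]$, their mutual distances are at least $1/(Ay)$, and $n\geq y/A$.

For $\abs{\zeta}\leq y^{1/(2r)}$ let $t_i(\zeta)\coloneqq\log(z_i/(y+\zeta))$. Then $\abs{t_i(\zeta)-t_i}\leq2y^{1/(2r)-1}$ and $\abs{\tilde u(t_i(\zeta),y+\zeta)}\leq m(t_i(\zeta))$. Hence $\abs{\tilde u(t_i,y+\zeta)}\leq m(t_i(\zeta))+A$ by \eqref{eq:sublinear}. The kernel of $G_{\tau(T')-\tau(t_i)}$ is at most $A\e^{-\zeta^2}$. Using \eqref{eq:sublinear} for the remaining $\zeta$ and substituting $\zeta=y(\e^{t_i-t}-1)$, we obtain
\begin{align*}
\abs{\tilde u(T',y)}&\leq A+A\int_{\abs{\zeta}\leq y^{1/(2r)}}\e^{-\zeta^2}m(t_i(\zeta))\drm\zeta\\
&\leq A+Ay\int_0^{T'}\e^{-y^2(t-t_i)^2/4}m(t)\drm t.
\end{align*}
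Since $\sum_i\e^{-y^2(t-t_i)^2/4}\leq A$, averaging over $i$ yields $\abs{\tilde u(T',y)}\leq A+Ay/n\leq A$.
\end{proof}

\section{Observation Sets with Prescribed Time Exponents}\label{sec:example}

In this section $(S_t)_{t\geq0}$ is the Ornstein--Uhlenbeck semigroup, and $K\colon(0,1]\to[\e,\infty)$ is a non-increasing function with
\begin{equation}\label{eq:K}
\lim_{T\to0}T\log K(T)=\infty,\qquad\int_0^1\log\log K(T)\drm T=\infty.
\tag{K}
\end{equation}
An example is $K(T)=\exp\exp\bigl(1/(T\log(\e/T))\bigr)$.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $K$ satisfy \eqref{eq:K}, and let $J\subseteq(1,\infty]$ be an interval containing $\infty$, possibly $J=\{\infty\}$. Then there is an open set $\Omega\subseteq\R^d$ with the following properties.
\begin{enumerate}
\item For every $r\in J$ there is $A$ such that $c_r(\Omega,T)\leq AK(T)$ for all $T\in(0,1]$.
\item For every $s\in[1,\infty]\setminus J$ and every $T>0$ we have $c_s(\Omega,T)=\infty$.
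\end{enumerate}
\end{theorem}

The construction starts from a one-dimensional solution $v$ which decays very rapidly. We observe on the zero set of $v$ at all times, and on the whole line during a very small fraction of the time. The zero set hides $v$, as in the classical obstruction for point sensors \cite{Dolecki}. It also forces every solution with a small observation to decay almost as fast as $v$, and this allows us to tune the fraction to a given exponent. We then use the drift to turn the time variable into a second space variable, and finally we combine infinitely many of the resulting sets.

\subsection{A Sampling Inequality.}

The next lemma is a variant of Beurling's sampling inequality; see \cite{OU}. It is essential for us that $\beta$ may be close to $1$.

\begin{lemma}\label{lem:sampling}
For $\beta\in(0,1)$ there is $A_\beta\geq1$ with the following property. If $k>0$ and $Z\subseteq\R$ meets every closed interval of length $\pi/k$, then for all $\tau>0$ and real-valued $f\in C_b(\R)$ we have
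\[
\norm{G_\tau f}_\infty\leq A_\beta\Bigl(\sup_Z\abs{G_\tau f}+\e^{-\beta k^2\tau}\norm{f}_\infty\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\lambda\coloneqq\beta^{1/4}k$. We claim that there is a bounded real-valued function $F$ with Fourier support in $[-\lambda,\lambda]$ and
\begin{equation}\label{eq:approx}
\norm{G_\tau f-F}_\infty\leq(1+2\tau\lambda^2)\e^{-\tau\lambda^2}\norm{f}_\infty.
\end{equation}
If $2\tau\lambda^2\leq1$, take $F=0$. Otherwise let $\varphi$ be the even function which equals $\e^{-\tau\xi^2}$ for $\xi\geq\lambda$ and follows the tangent at $\lambda$ on $[0,\lambda]$. It is convex on $[0,\infty)$. By P\'olya's criterion \cite[Section XV.3]{Feller} it is the Fourier transform of an integrable function $\varrho\geq0$ with integral $\varphi(0)=(1+2\tau\lambda^2)\e^{-\tau\lambda^2}$. Then $F\coloneqq G_\tau f-\varrho*f$ is as claimed.

The Bernstein--Szeg\H{o} inequality \cite[Section 11.4]{Boas} states that $(F')^2+\lambda^2F^2\leq\lambda^2\norm{F}_\infty^2$. So $\arccos(F/\norm{F}_\infty)$ is $\lambda$-Lipschitz if $F\neq0$. As every point is within $\pi/(2k)$ of $Z$, we get $\sup_Z\abs{F}\geq\cos(\beta^{1/4}\pi/2)\norm{F}_\infty$. Together with \eqref{eq:approx} and $\lambda^2=\beta^{1/2}k^2>\beta k^2$, this proves the lemma.
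\end{proof}

\subsection{A Time-Dependent Observation on the Line.}

\begin{proposition}\label{prop:line}
There is an absolute constant $A_*\geq1$ such that the following holds. Let $1\leq s<r<\infty$ and $M\geq1$. Then there are $L\geq M$, a partition $0=t_N<\dots<t_0=L$, a function $p\colon\R\to(0,1]$ which equals a constant $p_n$ on each $I_n\coloneqq(t_n,t_{n-1})$ and $1$ elsewhere, and a $\norm{\cdot}_\infty$-continuous one-dimensional solution $v$ on $[0,L]$, with these properties.
\begin{enumerate}
\item $p_n\norm{v(t)}_\infty^s\leq1$ for $t\in I_n$, and $\norm{v(L)}_\infty\geq12ML$.
\item Let $Z(t)$ be the zero set of $v(t)$ for $t\in[0,L]$, and $Z(t)\coloneqq\emptyset$ otherwise. Let $\theta\in\R$, $T\in(0,1]$, let $w$ be a one-dimensional solution on $[\theta,\theta+T]$, and let $\Phi$ be measurable with
\[
\Phi(t)\geq\max\Bigl\{\sup_{Z(t)}\abs{w(t)},\ p(t)^{1/r}\norm{w(t)}_\infty\Bigr\}\qquad(\theta\leq t\leq\theta+T).
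\]
Then $\norm{w(\theta+T)}_\infty\leq A_*T^{-1}K(T)\norm{\Phi}_{L_r(\theta,\theta+T)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Parameters.} Fix $\kappa\in(s,r)$ and $\eta\in(0,1/10]$ with
\begin{equation}\label{eq:eta}
(1-\eta)^2(1-3\eta)(1+\eta)^{-4}\geq\kappa/r.
\end{equation}
Let $a_0$ be large, depending only on $s,\kappa,\eta,M$ and $K$. For $n\in\N$ put
\[
a_n\coloneqq a_0\eta^{-n},\qquad h_n\coloneqq H(a_n)/10,\qquad p_n\coloneqq\e^{-\kappa a_n}.
\]
The $h_n$ are non-increasing, and their sum diverges by \eqref{eq:series}. By \eqref{eq:K} we have $\log K(10/a)\geq a$ for large $a$. Therefore
\begin{equation}\label{eq:h}
1/a_n\leq h_n\leq1/10,\qquad\e^{a_n}\leq K(4h_n).
\end{equation}
Let $N$ be minimal with $L\coloneqq h_1+\dots+h_N\geq M$. Then $L\leq M+1$, so we may assume $\e^{a_0}\geq24ML$. Set $t_n\coloneqq L-h_1-\dots-h_n$.

On $[0,L]$ let $D(t)\coloneqq1+4\eta\tau(t)\in[1,1+\eta]$ and $\sigma\coloneqq\tau/D$. Then $\sigma'=\tau'/D^2\leq\tau'$. On intervals of length at most $1/5$, the function $\sigma'$ varies by a factor of at most $\e^{2/5}(1+\eta)^2<2$. For $1\leq n\leq N$ define
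\[
\Delta_n\coloneqq\sigma(t_{n-1})-\sigma(t_n),\qquad k_n\coloneqq\Bigl(\frac{a_n-a_{n-1}}{\Delta_n}\Bigr)^{1/2},\qquad\alpha_n(t)\coloneqq\frac{\sigma(t)-\sigma(t_n)}{\Delta_n}.
\]
We have $\Delta_{n+1}\leq2\Delta_n$, hence $k_{n+1}^2\geq2k_n^2$. For every interval $Q\subseteq[0,1]$ we also have
\begin{equation}\label{eq:portion}
\abs{\{t\in I_n\mid\alpha_n(t)\in Q\}}\geq\abs{Q}h_n/2.
\end{equation}

\emph{Step 2: The solution $v$ and its zeros.} Let $\ell_n(t)\coloneqq a_n-k_n^2(\sigma(t)-\sigma(t_n))$, so that $\ell_n(t_n)=a_n$ and $\ell_n(t_{n-1})=a_{n-1}$. By \eqref{eq:packet}, the formula
\[
\tilde v(t,y)\coloneqq D(t)^{-1/2}\e^{-\eta y^2/D(t)}\sum_{j=1}^N\e^{\ell_j(t)}\cos\bigl(k_jy/D(t)\bigr)
\]
defines a $\norm{\cdot}_\infty$-continuous solution $v$. For $1\leq j<N$ we have
\[
\ell_{j+1}(t)-\ell_j(t)=-(k_{j+1}^2-k_j^2)(\sigma(t)-\sigma(t_j)).
\]
Let $t\in\overline{I_n}$ and $\alpha\coloneqq\alpha_n(t)$. If $j\geq n$, then $k_{j+1}^2-k_j^2\geq k_n^2$ and $\sigma(t)-\sigma(t_j)\geq\alpha\Delta_n$. If $j<n$, then $k_{j+1}^2-k_j^2\geq k_{j+1}^2/2$ and $\sigma(t_j)-\sigma(t)\geq(1-\alpha)\Delta_{j+1}$. Since $k_j^2\Delta_j\geq2a_0$ for all $j$, it follows that
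\begin{equation}\label{eq:dominant}
\ell_j(t)\leq\ell_n(t)-
\begin{cases}(j-n)\alpha a_0&\text{if }j\geq n,\\(n-j)(1-\alpha)a_0&\text{if }j\leq n.\end{cases}
\end{equation}
At $t=t_n$ we use this on $\overline{I_n}$ for $j\leq n$ and on $\overline{I_{n+1}}$ for $j>n$, and obtain $\norm{v(t_n)}_\infty\leq4\e^{a_n}$. By contractivity the same bound holds on $I_n$. Moreover, $v(L,0)\geq\e^{a_0}/2$. As $\kappa>s$, this proves (a) for large $a_0$.

If $\alpha\in[\eta,1-\eta]$, then \eqref{eq:dominant} gives
\[
\sum_{j\neq n}\e^{\ell_j(t)}\leq\frac{2\e^{\ell_n(t)}}{\e^{\eta a_0}-1}<\sin(\eta\pi/2)\,\e^{\ell_n(t)}.
\]
So for every $i\in\Z$ the function $\tilde v(t)$ changes sign between the two points with $k_ny/D(t)=(i+\frac12)\pi\pm\eta\pi/2$. Its zero set $\e^{-t}Z(t)$ therefore meets every closed interval of length $(1+\eta)^2\pi/k_n$.

Now let $w$ and $\Phi$ be as in (b). Let $t'<t''$ lie in $\overline{I_n}\cap[\theta,\theta+T]$, with $\alpha_n(t'')\in[\eta,1-\eta]$. We apply Lemma~\ref{lem:sampling} to $\tilde w(t')$ and use $\tau(t'')-\tau(t')\geq\sigma(t'')-\sigma(t')$. This yields
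\begin{equation}\label{eq:decay}
\norm{w(t'')}_\infty\leq A_\beta\Bigl(\Phi(t'')+\exp\Bigl(-\frac{\beta(1-\eta)}{(1+\eta)^4}\bigl(\alpha_n(t'')-\alpha_n(t')\bigr)a_n\Bigr)\norm{w(t')}_\infty\Bigr).
\end{equation}

\emph{Step 3: Two consecutive intervals.} Suppose that $n<N$ and $I_{n+1}\cup I_n\subseteq[\theta,\theta+T]$, and let $O_n\coloneqq\norm{\Phi}_{L_r(I_{n+1}\cup I_n)}$. By \eqref{eq:portion} and \eqref{eq:h} there are $t',t''\in I_{n+1}$ with $\alpha_{n+1}(t')\in(0,\eta)$, $\alpha_{n+1}(t'')\in(1-2\eta,1-\eta)$ and
\[
\Phi(t'),\ \Phi(t'')\leq\Bigl(\frac{2}{\eta h_{n+1}}\Bigr)^{1/r}O_n\leq2\eta^{-2}a_nO_n.
\]
We have $\norm{w(t')}_\infty\leq\e^{\kappa a_{n+1}/r}\Phi(t')$. By \eqref{eq:eta}, this factor is cancelled when we apply \eqref{eq:decay} on $I_{n+1}$ with $\beta=1-\eta$. Thus, for large $a_0$,
\[
\norm{w(t_n)}_\infty\leq\norm{w(t'')}_\infty\leq4A_{1-\eta}\eta^{-2}a_nO_n\leq\e^{a_n/20}O_n.
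\]
The second interval removes the remaining factor. Choose $t'''\in I_n$ with $\alpha_n(t''')\in(\frac14,\frac34)$ and $\Phi(t''')\leq(4/h_n)^{1/r}O_n$. We apply \eqref{eq:decay} to $t_n<t'''$ with $\beta=\frac12$. Since $\frac18(1-\eta)(1+\eta)^{-4}\geq\frac1{20}$, we obtain
\begin{equation}\label{eq:pair}
\norm{w(\theta+T)}_\infty\leq\norm{w(t''')}_\infty\leq2A_{1/2}(4/h_n)^{1/r}O_n.
\end{equation}

\emph{Step 4: Arbitrary time intervals.} The points $t_n$ cut $(\theta,\theta+T)$ into pieces. Apart from the first two and the last, each piece is an interval $I_n$ to which Step~3 applies. If these intervals have total length at least $T/4$, we raise \eqref{eq:pair} to the power $r$, multiply by $h_n$ and sum. This gives
\[
\norm{w(\theta+T)}_\infty\leq2A_{1/2}(32/T)^{1/r}\norm{\Phi}_{L_r(\theta,\theta+T)}.
\]
Otherwise one of the other pieces has length at least $T/4$. On this piece $p^{-1/r}\leq K(T)$. Indeed, either $p=1$ there, or the piece lies in some $I_n$ with $T\leq4h_n$, and then $p_n^{-1/r}\leq\e^{a_n}\leq K(T)$ by \eqref{eq:h}. By contractivity, $\norm{w(\theta+T)}_\infty\leq(4/T)^{1/r}K(T)\norm{\Phi}_{L_r(\theta,\theta+T)}$. Hence (b) holds with $A_*\coloneqq64A_{1/2}$.
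\end{proof}

\subsection{From Time-Dependent to Fixed Observation Sets.}

The function $g_R(t)$ is concentrated near $R\e^t$. For large $R$ we can therefore read off the time from the coordinate $\log(x_1/R)$.

\begin{proposition}\label{prop:block}
Let $d\geq2$, $1\leq s<r<\infty$ and $M\geq1$. Then there are $R'>R\geq M$ and a closed set $F\subseteq[R,R']\times\R^{d-1}$ such that $\Omega\coloneqq\R^d\setminus F$ is thick and
\[
c_s(\Omega,M)\geq M,\qquad c_r(\Omega,T)\leq6A_*T^{-1}K(T/2)\quad(0<T\leq1).
\]
\end{proposition}

\begin{proof}
Fix the objects of Proposition~\ref{prop:line}. For $R\geq M$ let $R'\coloneqq R\e^L$ and
\begin{align}
E&\coloneqq(\R\setminus[0,L])\cup\bigcup_{n=1}^N\Bigl(I_n\cap\bigl(\tfrac1{p_nR}\Z+(0,\tfrac1R)\bigr)\Bigr),\label{eq:E}\\
F&\coloneqq\{x\in\R^d\mid x_1=R\e^\nu\text{ for some }\nu\in\R\setminus E\text{ with }\abs{v(\nu,x_2)}\geq1\}.\notag
\end{align}
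The set $E$ is open and $F$ is closed. We will take $R$ large, and $o(1)$ denotes a bound which tends to $0$ as $R\to\infty$, uniformly in the functions, times and points involved.

\emph{Step 1: The lower bound.} Consider the solution $u(t,x)\coloneqq g_R(t,x_1)v(t,x_2)$ on $[0,L]$. By \eqref{eq:bump} we have $g_R(t,x_1)=o(1)$ for $x_1\leq0$, and
\[
g_R(t,R\e^\nu)\leq\exp\bigl(-R^2\min\{\abs{t-\nu},1\}^2/8\bigr)\qquad(\nu\in\R).
\]
If $x\in\Omega$ and $x_1=R\e^\nu$ with $\nu\notin E$, then $\abs{v(\nu,x_2)}<1$. In this case the uniform continuity of $v$ gives
\[
\abs{u(t,x)}\leq1+g_R(t,R\e^\nu)\norm{v(t)-v(\nu)}_\infty\leq1+o(1).
\]
Altogether,
\[
m(t)\leq1+\norm{v(t)}_\infty\e^{-R^2\dist(t,E)^2/8}+o(1).
\]
The set $(E\cap I_n)\cup\partial I_n$ is a union of at most $p_nR\abs{I_n}+4$ intervals of length at most $1/R$. Hence
\[
\int_{I_n}\e^{-sR^2\dist(t,E)^2/8}\drm t\leq(p_nR\abs{I_n}+4)\frac{1+\sqrt{8\pi}}{R}\leq7p_n\abs{I_n}+o(1).
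\]
Proposition~\ref{prop:line} (a) now gives $\norm{m}_{L_s(0,L)}\leq L^{1/s}+(7L)^{1/s}+o(1)\leq8L+o(1)$, whereas $\norm{u(L)}_\infty\geq12ML/\sqrt2$. Thus $c_s(\Omega,M)\geq c_s(\Omega,L)\geq M$ for large $R$.

\emph{Step 2: A bound independent of $R$.} Let $p_*\coloneqq\min p$. For large $R$, every interval of length $4/(p_*R)$ contains at most one point $t_n$, and so it contains an interval of length $1/R$ lying in $E$. Hence every interval of length $4\e^L/p_*+2$ contains an open interval $Q$ of length $1$ with $Q\times\R^{d-1}\subseteq\Omega$. So $\Omega$ is thick with parameters independent of $R$. Let $\Gamma$ be the corresponding constant from Proposition~\ref{prop:thick}. By \eqref{eq:K} there is $T_0\in(0,1]$, independent of $R$, such that $c_r(\Omega,T)\leq\e^{\Gamma/T}\leq K(T)$ for $T\leq T_0$.

It remains to treat $T\in[T_0,1]$. Let $u$ be a solution on $[0,T]$ with $\norm{m}_{L_r(0,T)}\leq1$. Then $\norm{u(T/4)}_\infty\leq\e^{4\Gamma/T_0}$, and Gaussian smoothing gives
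\begin{equation}\label{eq:apriori}
\abs{\tilde u(t,y)}+\abs{\partial_t\tilde u(t,y)}\leq\Lambda\qquad(T/2\leq t\leq T,\ y\in\R^d),
\end{equation}
where $\Lambda$ is independent of $R$, $T$ and $u$.

\emph{Step 3: Reduction to one dimension.} Fix $y^*\in\R^d$; we have to estimate $\tilde u(T,y^*)$. Let $G^\perp$ be the Gau{\ss}--Weierstra{\ss} semigroup acting in all variables except the second, and define $w$ by
\[
\tilde w(t,\xi)\coloneqq\bigl(G^\perp_{\tau(T)-\tau(t)}\tilde u(t)\bigr)(y_1^*,\xi,y_3^*,\dots,y_d^*).
\]
Then $\tilde w(t)=G_{\tau(t)}\tilde w(0)$, so $w$ is a one-dimensional solution on $[0,T]$. Moreover, $\abs{\tilde u(T,y^*)}\leq\norm{w(T)}_\infty$. Let $V\coloneqq\{y\in\R^d\mid\abs{y_1-y_1^*}\leq\sqrt R\}$. Estimating the Gaussian tail by \eqref{eq:apriori}, we get
\begin{equation}\label{eq:local}
\abs{w(t,\xi)}\leq\sup\{\abs{\tilde u(t,y)}\mid y\in V,\ \e^ty_2=\xi\}+o(1)\qquad(T/2\leq t\leq T).
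\end{equation}
If $y_1^*\leq R/4$, then $\e^tV\subseteq\Omega$ for all $t\in[0,1]$, and so $\norm{w(T)}_\infty\leq2/T+o(1)$. This is sufficient. We may thus assume $y_1^*>R/4$, and we set $\theta\coloneqq\log(y_1^*/R)$. For $y\in V$ we have
\[
\e^ty_1=R\e^{t+\theta+\delta(y)},\qquad\text{where }\delta(y)\coloneqq\log(y_1/y_1^*),\quad\abs{\delta(y)}\leq\delta_R\coloneqq8/\sqrt R.
\]

\emph{Step 4: The observation of $w$.} Let $T/2\leq t\leq T$, $y\in V$ and $\e^ty_2\in Z(t+\theta)$, and put $\nu\coloneqq t+\theta+\delta(y)$. Either $\nu\notin[0,L]$, or $\abs{v(\nu,\e^ty_2)}\leq\norm{v(\nu)-v(t+\theta)}_\infty<1$ for large $R$. In both cases $\e^ty\in\Omega$. By \eqref{eq:local},
\begin{equation}\label{eq:first}
\sup_{Z(t+\theta)}\abs{w(t)}\leq m(t)+o(1).
\end{equation}
Next we show that
\begin{equation}\label{eq:second}
\Bigl(\int_{T/2}^Tp(t+\theta)\norm{w(t)}_\infty^r\drm t\Bigr)^{1/r}\leq1+o(1).
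\end{equation}
If $t+\theta\notin[-\delta_R,L+\delta_R]$, then $\e^tV\subseteq\Omega$ and $\norm{w(t)}_\infty\leq m(t)+o(1)$. Up to a set of measure $o(1)$, the rest of $[T/2,T]$ is a disjoint union of intervals $Q$ such that, for some $n$,
\[
Q+\theta+[-\delta_R,\delta_R]\subseteq I_n,\qquad\abs{Q}=1/(p_nR).
\]
The exceptional set contributes $o(1)$, because $\norm{w(t)}_\infty\leq\Lambda$. Fix such a $Q$ and $y\in V$. The times $t'\in Q$ with $t'+\theta+\delta(y)\in E$ form a set of measure $p_n\abs{Q}$, and $\abs{\tilde u(t',y)}\leq m(t')$ at these times. One of them satisfies $m(t')^r\leq(p_n\abs{Q})^{-1}\int_Qm^r$. By \eqref{eq:apriori}, $\tilde u(\cdot,y)$ varies by at most $\Lambda\abs{Q}=o(1)$ on $Q$. Taking the supremum over $y\in V$ and using \eqref{eq:local}, we find
\[
p_n^{1/r}\norm{w(t)}_\infty\leq\Bigl(\frac1{\abs{Q}}\int_Qm(t')^r\drm t'\Bigr)^{1/r}+o(1)\qquad(t\in Q).
\]
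Minkowski's inequality now gives \eqref{eq:second}.

By \eqref{eq:first} and \eqref{eq:second}, Proposition~\ref{prop:line} (b) applies to $w(\cdot-\theta)$ on $[\theta+T/2,\theta+T]$ with a function $\Phi$ whose $L_r$-norm is at most $2+o(1)$. For large $R$ we conclude that $\abs{\tilde u(T,y^*)}\leq6A_*T^{-1}K(T/2)$.
\end{proof}

\subsection{Combining Observation Sets.}

\begin{lemma}\label{lem:glue}
For $j\in\N$ let $F_j\subseteq[R_j,R_j']\times\R^{d-1}$ be closed, where $1\leq R_j<R_j'$ and $R_{j+1}\geq2R_j'$. Let $\Omega_j\coloneqq\R^d\setminus F_j$. Then $\Omega\coloneqq\bigcap_j\Omega_j$ is open, and there is an absolute constant $A$ with
\[
c_r(\Omega,T)\leq A\Bigl(T^{-1}+\sup_jc_r(\Omega_j,T/2)\Bigr)\qquad(1\leq r\leq\infty,\ 0<T\leq1).
\]
\end{lemma}

\begin{proof}
The family $(F_j)$ is locally finite, so $\Omega$ is open. By rescaling two fixed cut-off functions we obtain smooth functions $0\leq\chi_j\leq1$ of $x_1$ which equal $1$ near $[R_j,R_j']$, are supported in $(R_j/2,2R_j')$, and satisfy $\abs{\chi_j'}+\abs{\chi_j''}+\abs{x_1\chi_j'}\leq A$. For $u(t)=S_tf$ we have
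\[
\bigl(\partial_t-\tfrac12\Delta+x\cdot\nabla\bigr)(\chi_ju)=-\partial_1(\chi_j'u)+\bigl(\tfrac12\chi_j''+x_1\chi_j'\bigr)u.
\]
The derivatives of $\chi_j$ vanish outside $\Omega$, and $\norm{S_t\partial_1g}_\infty\leq At^{-1/2}\norm{g}_\infty$ for $0<t\leq1$ and $g\in C_b^1(\R^d)$. Duhamel's formula therefore gives
\[
\norm{\chi_ju(t)-S_t(\chi_jf)}_\infty\leq m_1(t)\coloneqq A\int_0^t(t-t')^{-1/2}m(t')\drm t'.
\]
By Young's inequality, $\norm{m+m_1}_{L_r(0,T)}\leq A\norm{m}_{L_r(0,T)}$. On $\Omega_j$ we have $\abs{\chi_ju(t)}\leq m(t)$, and so
\[
\norm{S_{T/2}(\chi_jf)}_\infty\leq c_r(\Omega_j,T/2)\norm{m+m_1}_{L_r(0,T)}.
\]
Every point lies in $\Omega$ or in some $F_j$, and $\chi_j=1$ on $F_j$. Hence
\[
\norm{u(T)}_\infty\leq\norm{u(t)}_\infty\leq m(t)+m_1(t)+\sup_j\norm{S_{T/2}(\chi_jf)}_\infty\qquad(T/2\leq t\leq T).
\]
Averaging over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
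The function $K_1(T)\coloneqq\max\{\e,K(\min\{4T,1\})^{1/2}\}$ also satisfies \eqref{eq:K}, and
\begin{equation}\label{eq:K1}
T^{-1}K_1(T/4)\leq AK(T)\qquad(0<T\leq1).
\end{equation}
Let $r_0\coloneqq\inf J$. We choose $1\leq s_j<r_j<\infty$ as follows. If $r_0=\infty$, let $s_j\coloneqq j$ and $r_j\coloneqq j+1$. If $r_0\in J$ is finite, let $r_j\coloneqq r_0$ and $s_j\uparrow r_0$. If $r_0\notin J$, let $s_j\coloneqq r_0$ and $r_j\downarrow r_0$. Then each $r\in J$ satisfies $r\geq r_j$ for large $j$, and each $s\notin J$ satisfies $s\leq s_j$ for large $j$.

We apply Proposition~\ref{prop:block} successively with $K_1$, $s_j$, $r_j$ and $M_j\coloneqq\max\{j,2R_{j-1}'\}$, where $R_0'\coloneqq0$. This gives sets $\Omega_j$ as in Lemma~\ref{lem:glue}. Let $\Omega$ be their intersection.

(a) Let $r\in J$. If $r_j\leq r$, then $c_r(\Omega_j,T/2)\leq12A_*T^{-1}K_1(T/4)$ by \eqref{eq:holder}. The finitely many other sets $\Omega_j$ are thick. By Proposition~\ref{prop:thick} and \eqref{eq:K} they satisfy the same bound with a larger constant. Lemma~\ref{lem:glue} and \eqref{eq:K1} yield the claim.

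(b) Let $s\notin J$ and $T>0$. For all large $j$, monotonicity and \eqref{eq:holder} give
\[
j\leq c_{s_j}(\Omega_j,M_j)\leq c_{s_j}(\Omega,T)\leq\max\{1,T\}\,c_s(\Omega,T).\qedhere
\]
\end{proof}

\begin{remark}
The supremum norm in space is used in \eqref{eq:first}, where a very thin neighbourhood of the zeros of $v$ counts fully as an observation. The proof does not give an analogue of Theorem~\ref{thm:main} for observation in $L_p(\R^d)$ with $p<\infty$, and we leave this open.
\end{remark}

\section{Null-Controllability by Continuous Controls}\label{sec:control}

Let $X$ and $U$ be Banach spaces, $(P_t)_{t\geq0}$ a strongly continuous semigroup on $X$, and $B\in\calL(U;X)$. We consider the control system
\begin{equation}\label{eq:system}
x(t)=P_tx_0+\int_0^tP_{t-t'}Bu(t')\drm t'.
\tag{Sys}
\end{equation}
It is \emph{null-controllable in time $T$ via $L_q$} if for every $x_0\in X$ some $u\in L_q((0,T);U)$ gives $x(T)=0$. It has \emph{cost} at most $A$ if $u$ can be chosen with norm at most $A\norm{x_0}_X$. As in \cite{KS}, it is \emph{cost-uniformly approximately null-controllable} if there is $A$ such that, for every $x_0$, controls of norm at most $A\norm{x_0}_X$ make $\norm{x(T)}_X$ arbitrarily small. The constants $c_r(T)$ now refer to the dual semigroup $(P_t')_{t\geq0}$ and $C=B'$. We need the following form of the usual duality.

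\begin{lemma}\label{lem:dual}
Let $q,r\in[1,\infty]$ with $1/q+1/r=1$.
\begin{enumerate}
\item If \eqref{eq:system} is null-controllable or cost-uniformly approximately null-controllable in time $T$ via $L_q$, then $c_r(T)$ is finite and bounded by the cost.
\item If $c_r(T)<\infty$ for all $T>0$, then \eqref{eq:system} is null-controllable in every time via $L_q$. For $q=\infty$ the controls can be chosen in $C([0,T];U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A null-controllable system has finite cost. To see this, apply the closed graph theorem to the map which sends $x_0$ to its null controls, taken modulo the null controls of $0$. In both cases the claim then follows by pairing $x(T)$ with $x'\in X'$ and using H\"older's inequality.

(b) Let $W$ be the closure of $C_c((0,T);U)$ in $L_q((0,T);U)$. For $x'\in X'$ let $\varphi(t)\coloneqq B'P_{T-t}'x'$. This function is weak$^*$ continuous, so $\norm{\varphi(\cdot)}_{U'}$ is the increasing limit of continuous functions $\psi_k\geq0$. For $\varepsilon>0$, a partition of unity gives $e\in C([0,T];U)$ with $\norm{e(t)}_U\leq1$ and $\operatorname{Re}\langle\varphi(t),e(t)\rangle\geq\psi_k(t)-\varepsilon$. We test with $\varrho e$, where $0\leq\varrho\in C_c(0,T)$, and let $\varepsilon\to0$ and $k\to\infty$. This shows that the norm of $u\mapsto\int_0^T\langle\varphi(t),u(t)\rangle\drm t$ on $W$ is at least the $L_r$-norm of $\norm{\varphi(\cdot)}_{U'}$.

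If $F$ and $G$ are bounded operators between Banach spaces with values in $X$, and $\norm{F'x'}\leq c\norm{G'x'}$ for all $x'\in X'$, then each $Fx_0$ lies in the closure of $\{Gu\mid\norm{u}\leq c\norm{x_0}\}$; see \cite{Carja} or \cite[Proposition 5.13]{KS}. Hence controls in $W$ of norm at most $c_r(T)\norm{x_0}_X$ make $\norm{x(T)}_X$ arbitrarily small. We use this on consecutive intervals of lengths $2^{-n}T$, $n\in\N$, and end the $n$-th one in a state of norm at most $2^{-n}/(1+c_r(2^{-n-1}T))$. The norms of these controls are summable, so their concatenation lies in $W$. By continuity of the state, $x(T)=0$.
\end{proof}

Theorem~\ref{thm:loglog} and Lemma~\ref{lem:dual} immediately give the following.

\begin{theorem}\label{thm:continuous}
Let $1<q<\infty$, and let $K\colon(0,1]\to[\e,\infty)$ be non-increasing with $\int_0^1\log\log K(T)\drm T<\infty$. If \eqref{eq:system} is null-controllable via $L_q$ in every time $T\leq1$ with cost at most $K(T)$, then it is null-controllable in every time by continuous controls.
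\end{theorem}

Without the bound on the cost this fails for the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\varrho=\tfrac12\Delta\varrho+\operatorname{div}(x\varrho)+\mathbf{1}_\Omega u,\qquad X=L_1(\R^d),\quad U=L_1(\Omega).
\tag{FP}
\end{equation}

\begin{theorem}\label{thm:FP}
Let $d\geq2$ and $1\leq q<\infty$. There is an open set $\Omega\subseteq\R^d$ such that \eqref{eq:FP} is null-controllable in every time via $L_q$, but for all $T>0$ and $\tilde q\in(q,\infty]$ it is neither null-controllable nor cost-uniformly approximately null-controllable in time $T$ via $L_{\tilde q}$.
\end{theorem}

\begin{proof}
The semigroup is $P_t\varrho=G_{\tau(t)}(\e^{dt}\varrho(\e^t\,\cdot))$, and its dual is the Ornstein--Uhlenbeck semigroup on $L_\infty(\R^d)$. The latter maps into $C_b(\R^d)$ for $t>0$. On an open set, the essential supremum of a continuous function equals its supremum. Hence $c_r(\Omega,T)\leq c_r(T)\leq c_r(\Omega,T/2)$ for all $r$ and $T$. Now apply Theorem~\ref{thm:main} with $J=[r,\infty]$, where $1/q+1/r=1$, and Lemma~\ref{lem:dual}.
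\end{proof}

If we do not insist on a parabolic equation, the same parameters show that Theorem~\ref{thm:continuous} is sharp even for Hilbert spaces.

\begin{proposition}\label{prop:hilbert}
Let $K\colon(0,1]\to[\e,\infty)$ be non-increasing and satisfy \eqref{eq:K}. There are $A>0$ and a system \eqref{eq:system} with a contraction semigroup on a Hilbert space $X=U$ which is null-controllable via $L_2$ in every time $T\leq1$ with cost at most $AK(T)$, but which is not cost-uniformly approximately null-controllable via $L_\infty$ in any time.
\end{proposition}

\begin{proof}
For $M\in\N$ take the parameters from Step~1 of the proof of Proposition~\ref{prop:line}, with $s=1$, $r=2$ and the function $K_1$ from \eqref{eq:K1}. Let $E$ be as in \eqref{eq:E}. Let $\omega\colon\R\to[1,\infty)$ be continuous with $\omega(t_n)=\e^{a_n}$, such that $\log\omega$ is affine on each $I_n$ and constant on the two remaining half-lines. Put $b\coloneqq1$ on $E$ and $b\coloneqq\e^{-a_N}$ elsewhere. On $L_2(\R)$ consider
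\[
(S_tf)(x)\coloneqq\frac{\omega(x)}{\omega(x-t)}f(x-t),\qquad Cf\coloneqq bf.
\]
This is a strongly continuous contraction semigroup. Its observability constants satisfy
\[
c_2(T)^2\leq\sup_{\theta\in\R}\frac{\omega(\theta+T)^2}{\int_\theta^{\theta+T}b^2\omega^2},\qquad c_1(L)\geq\frac{\omega(L)}{\int_0^Lb\omega}.
\]
The first bound follows from Fubini's theorem. For the second, take $f=\mathbf{1}_{(0,\varepsilon)}$ and let $\varepsilon\to0$.

On $(t_n,t_n+\eta h_n)$ we have $\omega\geq\e^{(1-\eta)^2a_n}\omega(t_{n-1})$, and $2(1-\eta)^2>\kappa$ by \eqref{eq:eta}. So $\int_{I_n}p\omega^2\geq h_n\omega(t_{n-1})^2$ if $a_0$ is large. The two cases in Step~4 of the proof of Proposition~\ref{prop:line} then give
\[
\int_\theta^{\theta+T}p\omega^2\geq\tfrac14TK_1(T)^{-2}\omega(\theta+T)^2\qquad(\theta\in\R,\ 0<T\leq1).
\]
As $R\to\infty$, we have $\int_\theta^{\theta+T}(\mathbf{1}_E-p)\omega^2\to0$ uniformly in $\theta$ and $T$. Fix $T_0$ with $K_1(T_0)\geq\e^{a_N}$. For large $R$ we obtain $c_2(T)\leq3T^{-1/2}K_1(T)$ on $[T_0,1]$. For $T\leq T_0$ the same bound follows from $b\geq\e^{-a_N}$. On the other hand,
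\[
\int_0^Lb\omega\leq L+\sum_{n=1}^Np_nh_n\e^{a_n}+o(1)\leq2L+o(1),\qquad\omega(L)=\e^{a_0}\geq24ML.
\]
Thus $c_1(M)\geq c_1(L)\geq M$ for large $R$.

The orthogonal sum of these systems over $M\in\N$ has $c_2(T)\leq AK(T)$ for $T\leq1$ and $c_1(T)=\infty$ for all $T>0$. Let $P_t$ and $B$ be the adjoints of its semigroup and its observation operator. In Hilbert spaces, $c_2(T)<\infty$ gives null-controllability via $L_2$ with cost at most $c_2(T)$ \cite{Douglas}. The remaining assertion follows from Lemma~\ref{lem:dual} (a).
\end{proof}

\end{document}
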